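# When can the memory parameter of an ergodic process be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the memory parameter $\alpha$ of a centred stationary ergodic process with finite variance and spectral density $|x|^{-\alpha}L(|x|)$, without Gaussian or linear structure. Let $L$ range over a class of normalised slowly varying functions which is stable under multiplication by positive constants and under shrinking of the logarithmic derivative. We prove a dichotomy. If no function $x^{-\epsilon}L(x)$, with $\epsilon>0$ and $L$ in the class, is a locally uniform limit of members of the class, then one estimator converges almost surely for all these processes. Otherwise no estimator is consistent, even for bounded $\beta$-mixing processes. In particular, second order regular variation with unknown constants is not enough. We also find the minimax rate when the logarithmic derivative has a known envelope of power or logarithmic type, the sample autocovariances converge at rate $n^{-\kappa}$ with $0<\kappa\le1/2$, and $\alpha$ lies in a compact subinterval of $(-1,1-\kappa)$. For power envelopes it is polynomially slower than the Gaussian rate. A bandwidth rule which uses only the envelope attains all these rates, and the Gaussian rate for Gaussian data.

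## 1 Introduction

Consider a centred, strictly stationary process $\{X_t\}$ with finite variance, whose autocovariances are given by
$$
\gamma(l)=\int_{-\pi}^{\pi}e^{ilx}f(x)\,dx,\qquad f(x)=|x|^{-\alpha}L(|x|). \tag{1}
$$
Here $L$ is slowly varying at zero and $\alpha=\alpha(f)\in(-1,1)$ is the memory parameter. Although $\alpha$ is defined by second moments, the theory of its estimation rests on assumptions about the whole law of the process. Robinson (1995a,b) treated Gaussian and linear processes under second order regular variation, that is, $L(x)=c+O(x^\rho)$ with $c,\rho>0$. Giraitis, Robinson and Samarov (1997) showed that the optimal Gaussian rate is then $n^{-\rho/(2\rho+1)}$. Soulier (2009) replaced the second order condition by a bound $|xL'(x)/L(x)|\le\eta^*(x)$ and obtained the Gaussian rate $\eta^*(s_n)$, where
$$
\eta^*(s_n)(ns_n)^{1/2}\to1. \tag{2}
$$
For consistency alone, slow variation suffices when the process is linear with long memory (Robinson, 1994).

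Soulier's lower bound is formulated for arbitrary second order stationary processes, but his upper bound needs Gaussianity. Nonlinear processes have mostly been handled one model at a time; see Hurvich, Moulines and Soulier (2005), Faÿ, Roueff and Soulier (2007), and the survey of Deo et al. (2006). Dalla, Giraitis and Hidalgo (2006) give general sufficient conditions for consistency, which tie the bandwidth to the unknown law.

This leaves a basic question. Can $\alpha$ be estimated when the process is only known to be ergodic, and what must be known about $L$? The ergodic theorem recovers each $\gamma(l)$, but at no prescribed speed, and $\alpha$ depends on infinitely many of them. The negative results of Pötscher (2002) concern uniform risks and do not exclude consistency. To our knowledge the question has not been answered.

Theorem 4 answers it for every *hereditary* class of functions $L$. Roughly, this is a class which, with each of its members, contains all the functions that vary more slowly. Either there is an estimator which is strongly consistent for all ergodic processes, or none is consistent even for bounded $\beta$-mixing ones. The criterion is one-sided:

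* A known bound $xL'(x)/L(x)\ge-\eta^*(x)$, with $\eta^*$ non decreasing and $\eta^*(0+)=0$, is sufficient, however slowly $\eta^*$ tends to zero.
* A bound $xL'(x)/L(x)\le\eta^*(x)$ is not sufficient.
* Second order regular variation with unknown constants is not sufficient.

We then quantify the cost of leaving the Gaussian model. Suppose that $|xL'(x)/L(x)|\le x^\rho$, that the sample autocovariances converge at rate $n^{-\kappa}$ uniformly in the lag, with $0<\kappa\le1/2$, and that $\alpha\in[a,a']\subset(-1,1-\kappa)$. Then the minimax rate is $n^{-\kappa\rho/(\rho+1-a)}$. For logarithmic envelopes we obtain the minimax risk with its exact constant.

Several of the tools are classical. Hiding mass in rare events goes back to Bahadur and Savage (1956). Defeating a procedure along a subsequence is the method of Ornstein and Weiss (1990) and Adams and Nobel (1998); here it must be done with exactly prescribed spectral densities. Topological criteria for testing were given by Dembo and Peres (1994) and Nobel (2006), and Donoho (1988) related semicontinuity to one-sided inference. Our estimators use wavelet variances, as in Abry and Veitch (1998).

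Section 2 contains the lower bounds. The universal estimator and the dichotomy are in Section 3. Section 4 gives the bandwidth rule and the matching rates, and Section 5 collects the lemmas.

## 2 Lower bounds

Unless stated otherwise, a process is centred and strictly stationary with finite variance. We write $\|h\|_1=\int_{-\pi}^\pi|h|$ and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Constants denoted by $C$ may change from line to line.

The coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. The process is $\beta$-mixing if $\beta(k)\to0$, and it is then ergodic. For the standard facts on regular variation, including Potter's bounds, we refer to Bingham, Goldie and Teugels (1989).

**Definition 1.** A function $L$ on $(0,\pi]$ is *normalised* if
$$
L(x)=c\exp\Big\{-\int_x^\pi\frac{\eta(s)}s\,ds\Big\},
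$$
where $c>0$ and $\eta$ is bounded, measurable and tends to zero at zero.

A nonempty class of normalised functions is *hereditary* if, together with the function defined by $(c,\eta)$, it contains those defined by $(c',g\eta)$ for all $c'>0$ and all measurable $g:(0,\pi]\to[0,1]$.

An *envelope* is a non decreasing function $\eta^*:(0,\pi]\to(0,\infty)$ with $\eta^*(0+)=0$, regularly varying at zero with index $\rho\ge0$. It is *logarithmic* if $u\mapsto\eta^*(e^{-u})$ is regularly varying at infinity with some index $-\nu\le0$; then $\rho=0$. As in Soulier (2009), $SV(\eta^*)$ is the class defined by $|\eta|\le\eta^*$. It is hereditary.

### 2.1 Failure of consistency

The first result says that an increasing sequence of spectral densities cannot be told from its limit.

**Theorem 1.** *Let $0<f_1<f_2<\cdots$ be even continuous functions on $[-\pi,\pi]$ with an integrable limit $f$. Let $\Phi_n=\Phi_n(X_1,\dots,X_n)\in[0,1]$ be statistics such that $\limsup_n\mathbb E\Phi_n\le q$ for every bounded $\beta$-mixing process whose spectral density is one of the $f_j$. Then there is a bounded $\beta$-mixing process with spectral density $f$ for which $\liminf_n\mathbb E\Phi_n\le q$.*

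**Example 1.** Let $f(x)=|1-e^{ix}|^{-\alpha}$ with $0<\alpha<1$. Choose positive even trigonometric polynomials $f_j$ such that
$$
e^{-3\cdot4^{-j}}\min(f,j)\le f_j\le e^{-4^{-j}}\min(f,j).
$$
They increase strictly to $f$. Suppose that an estimator $\hat\alpha_n$ is consistent for all bounded $\beta$-mixing processes with a positive spectral density and finitely many nonzero autocovariances. Take $\Phi_n=\min(1,|\hat\alpha_n|)$ and $q=0$. We obtain a bounded $\beta$-mixing process, with exactly the autocovariances of an ARFIMA$(0,\alpha/2,0)$ process, for which $\hat\alpha_n\to0$ in probability along a subsequence.

**Example 2.** Soulier (2009, Section 4) suggested looking for a test of second order regular variation. Take $f(x)=\log(2\pi/|x|)$ and $f_j(x)=(1-2^{-j})f(|x|\vee j^{-1})$. Each $f_j$ is constant near zero. Hence a test with pointwise asymptotic level $q$ over bounded $\beta$-mixing processes has limiting power at most $q$, along a subsequence, against some such process with spectral density $f$.

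*Proof of Theorem 1.* Passing to a subsequence, assume that $\|f-f_{j-1}\|_1\le8^{-j}$ for $j\ge2$. Put $f_0=0$ and $n_0=1$.

Given $n_{j-1}$, let $Y^{(j)}$ be the process of Lemma 1 with $h=f_j-f_{j-1}$, $p=2^{-j}$ and $n=n_{j-1}$, independent of the previous ones. The sum $S^{(j)}=Y^{(1)}+\dots+Y^{(j)}$ is bounded and has spectral density $f_j$. It is $\beta$-mixing, because $\beta(k)$ is subadditive over independent processes. We can therefore choose $n_j>n_{j-1}$ with $\mathbb E\Phi_{n_j}(S^{(j)})\le q+1/j$.

For $j\ge2$ we have $|Y^{(j)}_t|\le6\cdot2^{-j}$. Thus $X=\sum_jY^{(j)}$ is bounded and has spectral density $f$. The mixing coefficients of $Y^{(j)}$ tend to zero and are bounded by $2^{1-j}$, so $X$ is $\beta$-mixing by dominated convergence. Finally, $X$ and $S^{(j)}$ coincide on $\{1,\dots,n_j\}$ outside an event of probability at most $\sum_{i>j}2^{1-i}$. Hence $\mathbb E\Phi_{n_j}(X)\le q+1/j+2^{1-j}$. ∎

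**Remark 1.** If the alternative spectral density may depend on the test, the conclusion of Example 2 also holds within Gaussian processes. Put $f_0=1$, $\epsilon_j=2^{-j-1}$ and $f_j(x)=f_{j-1}(x)\max(1,y_j/|x|)^{\epsilon_j}$. Take $y_j\le e^{-1/\epsilon_j}$ so small that the Gaussian law of the first $n_{j-1}$ observations moves by at most $2^{-j}$ in total variation. Since $f_j$ is an exact power near zero, $n_j$ can be chosen as above. The limit is $|x|^{-1/2}L(|x|)$ with $L(x)=\prod_j(x\vee y_j)^{\epsilon_j}$. This $L$ is normalised and tends to zero, so second order regular variation fails.

### 2.2 Rates of convergence

To obtain rates we quantify ergodicity by the condition
$$
\mathbb E\Big|\frac1N\sum_{t=1}^NX_tX_{t+l}-\gamma(l)\Big|\le D\gamma(0)N^{-\kappa}\qquad\text{for all }N\ge1,\ l\ge0. \tag{3}
$$
Fix an envelope $\eta^*$ and numbers such that
$$
0<\kappa\le\tfrac12,\qquad -1<a<a'<1-\kappa. \tag{4}
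$$
Let $\mathcal P$ be the class of ergodic processes satisfying (1) and (3) with $\alpha\in[a,a']$ and $L\in SV(\eta^*)$. By Lemma 3, it contains all Gaussian processes with such spectral densities when $D$ is large. Define the minimax risk
$$
\mathcal R_n=\inf_{\hat\alpha_n}\sup_{\mathcal P}\mathbb E|\hat\alpha_n-\alpha|,
$$
and let $t_n$ satisfy, in place of (2),
$$
\eta^*(t_n)\,t_n^{1-a}\,n^{\kappa}\to1. \tag{5}
$$
Note that $t_n=n^{-\kappa/(\rho+1-a)+o(1)}$.

**Theorem 2.** *Assume (4), and let $D\ge D_0$, where $D_0$ depends only on $a$ and $\kappa$. If $\rho>0$, then $\liminf_n\mathcal R_n/\eta^*(t_n)>0$. If $\eta^*$ is logarithmic, then $\liminf_n\mathcal R_n/\eta^*(t_n)\ge1$.*

Both bounds are matched in Section 4.

**Example 3.** For $\eta^*(x)=x^\rho$ the rate is $n^{-\kappa\rho/(\rho+1-a)}$. Under (4), its exponent is strictly smaller than $\rho/(2\rho+1)$. If $\kappa=1/2$, $a=0$ and $\rho=2$, the rate is $n^{-1/3}$, against $n^{-2/5}$ for Gaussian processes.

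**Example 4.** If $\eta^*(x)\sim c/\log(1/x)$, then $\eta^*(t_n)\sim c(1-a)/(\kappa\log n)$. The Gaussian risk $c/\log n$ is multiplied by $(1-a)/\kappa$.

*Proof of Theorem 2.* Fix $p\in(0,1/4)$. We choose two frequencies $\tau,y$ and a duration $R$.

* If $\rho>0$, put $\theta=\kappa\rho/(\rho+1-a)$, $\tau=ct_n$, $y=n^{\theta-1}$ and $R=n$, with $c\in(0,1)$ a small constant.
* If $\eta^*$ is logarithmic, fix $\theta\in(0,1)$ and put $\tau=t_n^{1+3\theta}$, $y=n^{-1-\theta}$ and $R=\lceil n^{1+2\theta}\rceil$.

In both cases $Ry\ge n^\theta$. Set $\epsilon=\eta^*(\tau/e)$. Throughout the proof $n$ is large.

*Two spectral densities.* Let $\psi$ be a $C^\infty$ function with $0\le\psi'\le1$ which vanishes on $(-\infty,0]$, equals $e^{-1/s}$ for small $s>0$, and satisfies $\psi'=1$ on $[1,\infty)$. Define
$$
f_\pm(x)=|x|^{-a-\epsilon}\exp\{\pm\epsilon\,\psi(\log(\tau/|x|))\}.
$$
This is a smooth version of the pair used by Soulier (2009). The memory parameters are $a$ for $f_-$ and $a+2\epsilon$ for $f_+$. The corresponding functions $\eta$ are $\pm\epsilon\{1-\psi'(\log(\tau/x))\}$. They vanish on $(0,\tau/e]$ and are bounded by $\epsilon$, so $|\eta|\le\eta^*$.

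The difference $h=f_+-f_-$ is nonnegative and vanishes for $|x|\ge\tau$. Since $\psi(s)\le s$ and $\sinh s\le se^s$ for $s\ge0$,
$$
\|h\|_1\le C\epsilon\,\tau^{1-a-\epsilon}\le pR^{-\kappa}. \tag{6}
$$
When $\rho>0$, the last inequality follows from (5) and $\tau^{-\epsilon}\to1$, provided $c$ is small enough. In the logarithmic case it follows from $\tau^{1-a-\epsilon}=n^{-(1+3\theta)\kappa+o(1)}$.

*Two processes.* Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$
h_2(x)=\chi^2(|x|/y)h(x),\qquad h_1=h-h_2,\qquad c_u=(2\pi)^{-1/2}\int_{-\pi}^\pi\sqrt{h_2(x)}\,e^{iux}dx.
$$
Let $\{\sigma_t\}$ be a stationary Markov chain which equals $p^{-1/2}$ with probability $p$ and $0$ otherwise. At each step it is redrawn from this law with probability $p/R$, and is otherwise unchanged. Let $\{\xi_t\}$ be i.i.d. standard Gaussian, and let $G$ be Gaussian with spectral density $f_-+h_1$. The three sequences are independent. Define
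$$
Y_t=\sum_uc_u\sigma_{t-u}\xi_{t-u},\qquad X^+=G+Y.
$$
Since $\{\sigma_t\xi_t\}$ is uncorrelated with unit variance, $X^+$ has spectral density $f_+$. It is ergodic, being a factor of a product of mixing systems. Let $X^-$ be Gaussian with spectral density $f_-$.

*Both processes satisfy (3).* Fix $b$ with $\max(a,0)<b<1-\kappa$. Given $\sigma$, the sequence $X^+$ is Gaussian, and its covariance matrices are dominated by those of the spectral density $f_-+h/p$. Since $\tau\to0$, this density is at most $11|x|^{-b}$. By Lemma 3, the conditional variance of the average in (3) is at most $CN^{-2\kappa}$, with $C$ independent of $p$. The same bound holds for $X^-$.

The conditional mean of this average differs from $\gamma(l)$ by
$$
\sum_uc_uc_{u+l}\,\frac1N\sum_{t=1}^N(\sigma_{t-u}^2-1). \tag{7}
$$
Here $\sum_u|c_uc_{u+l}|\le\|h\|_1$ and $\operatorname{cov}(\sigma_0^2,\sigma_k^2)=(p^{-1}-1)(1-p/R)^{|k|}$. By (6) and $\kappa\le1/2$, the $L^2$ norm of (7) is at most
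$$
2p^{-1}\|h\|_1\min(1,R/N)^{1/2}\le2N^{-\kappa}.
$$
As $\gamma(0)\ge1$ for both processes, they belong to $\mathcal P$ when $D\ge D_0(a,\kappa)$.

*The two samples have close laws.* Write $\sqrt{\sinh(\epsilon\psi)}=\sqrt{\epsilon\psi}\,S(\epsilon\psi)$, where $S(z)=(z^{-1}\sinh z)^{1/2}$. The function $\sqrt\psi$ is smooth with bounded derivatives, and $S$ and each of its derivatives are $O(e^z)$ on $[0,\infty)$. As $h_2$ is supported in $y\le|x|\le\tau$, the $j$-th derivative of $\sqrt{h_2}$ is bounded by $C_jy^{-1-j}$. Therefore $|c_u|\le C_jy^{-1}(y|u|)^{-j}$. Taking $j$ large and using $Ry\ge n^\theta$, we get
$$
\sum_{|u|>R}c_u^2=O(n^{-3}).
$$

With probability at least $1-4p$, the chain $\sigma$ vanishes on $[1-R,n+R]$. On this event, $\mathbb E[\sum_{t=1}^nY_t^2\mid\sigma]=O(n^{-2})$. By Lemma 2(a) applied to $f_-$, the covariance matrix $\Sigma$ of $(G_1,\dots,G_n)$ satisfies $\|\Sigma^{-1}\|\le Cn$. Translating this Gaussian vector by $z$ moves its law by at most $|\Sigma^{-1/2}z|$ in total variation. Thus the $n$-samples of $X^+$ and $G$ are at distance at most $4p+o(1)$.

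To compare $G$ with $X^-$, apply Lemma 2(b) with a fixed $\delta\in(|a|,1)$ and
$$
v=h_1/f_-\le2\epsilon\log(1/|x|)\,|x|^{-2\epsilon}\,\mathbf 1_{\{|x|\le2y\}}.
$$
The squared distance is at most $\epsilon^2n^{o(1)}\{ny+(ny)^{1-\delta}\}$. This tends to zero in both cases. Indeed, if $\rho>0$, then $\epsilon=n^{-\theta+o(1)}$ and $ny=n^\theta$, while in the logarithmic case $ny=n^{-\theta}$.

*Conclusion.* The two memory parameters differ by $2\epsilon$, so the two-point inequality gives $\mathcal R_n\ge\epsilon\{1-4p-o(1)\}$. If $\rho>0$, then $\epsilon/\eta^*(t_n)\to(c/e)^\rho$. In the logarithmic case $\epsilon/\eta^*(t_n)\to(1+3\theta)^{-\nu}$, and we let $p$ and $\theta$ tend to zero. ∎

## 3 Upper bound

The proof of Theorem 1 hides spectral mass for a long time. The opposite deception is much harder: by the maximal ergodic inequality, an empirical variance is unlikely ever to exceed its expectation by a large factor. The estimator below is built on this asymmetry.

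Fix a $C^\infty$ function $\phi$, positive on $(0,1)$ and zero elsewhere, and put $\omega(s)=\phi(s)-\phi(s-1)$. For $n\ge16$ let $k_n=\lfloor\log_2n\rfloor-3$. For $k\ge1$ and $T=2^k$, define
$$
W_{k,t}=T^{-1/2}\sum_{j=0}^{2T-1}\omega(j/T)X_{t+j},\qquad V_k=\mathbb EW_{k,t}^2,
$$
and, when $k\le k_n+1$,
$$
\hat V_k=\frac1{n-2T+1}\sum_{t=1}^{n-2T+1}W_{k,t}^2.
$$
By Lemma 4(a), $k^{-1}\log_2V_k\to\alpha$. If (3) holds, expanding the square gives
$$
\mathbb E|\hat V_k-V_k|\le CD\gamma(0)2^kn^{-\kappa}. \tag{8}
$$

Let $\mathcal F$ be any set of spectral densities of the form (1), where $L$ need not be normalised. Denote by $\gamma_g$ the autocovariance function of $g\in\mathcal F$, and put $\hat\gamma_n(l)=n^{-1}\sum_{t=1}^{n-l}X_tX_{t+l}$. For $1\le K\le k_n$ set
$$
A_n(K)=\inf\Big\{\alpha(g):g\in\mathcal F,\ \max_{0\le l\le K}|\gamma_g(l)-\hat\gamma_n(l)|<1/K\Big\},
$$
with $\inf\emptyset=1$, and
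$$
B_n(K)=(-1)\vee\max_{K\le k\le k_n}k^{-1}\log_2\hat V_k.
$$
The statistic $A_n(K)$ is upper semicontinuous in the data, hence measurable. It is non decreasing in $K$, while $B_n(K)$ is non increasing. The estimator is the level at which the two curves cross:
$$
\tilde\alpha_n=\max_{1\le K\le k_n}\min\{A_n(K),B_n(K)\}. \tag{9}
$$

We say that $\alpha$ is *lower semicontinuous on* $\mathcal F$ if $\liminf_j\alpha(f_j)\ge\alpha(f)$ whenever $f_j,f\in\mathcal F$ and $\gamma_{f_j}(l)\to\gamma_f(l)$ for every $l$.

**Theorem 3.** *For every ergodic process with spectral density in $\mathcal F$, $\limsup_n\tilde\alpha_n\le\alpha$ almost surely. If $\alpha$ is lower semicontinuous on $\mathcal F$, then $\tilde\alpha_n\to\alpha$ almost surely for every such process.*

For hereditary classes this sufficient condition is also necessary.

**Theorem 4.** *Let $\mathcal L$ be a hereditary class and $\mathcal F=\{|x|^{-\alpha}L(|x|):-1<\alpha<1,\ L\in\mathcal L\}$. The following statements are equivalent.*

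*(i) Some estimator converges almost surely to $\alpha$ for every ergodic process with spectral density in $\mathcal F$.*

*(ii) Some estimator converges in probability to $\alpha$ for every bounded $\beta$-mixing process with spectral density in $\mathcal F$.*

*(iii) No function $x^{-\epsilon}L(x)$, with $\epsilon>0$ and $L\in\mathcal L$, is a locally uniform limit on $(0,\pi]$ of members of $\mathcal L$.*

*(iv) $\alpha$ is lower semicontinuous on $\mathcal F$.*

*When they hold, (i) is achieved by the estimator (9).*

**Example 5.** Let $\mathcal L$ consist of the normalised functions with $-\eta_1\le\eta\le\eta_2$, where $\eta_1,\eta_2$ take values in $[0,\infty]$ and $\eta_1$ is non decreasing. Then (i) holds if and only if $\eta_1(0+)=0$, whatever $\eta_2$ is.

Indeed, the inequality $L(x/2)\le2^{\eta_1(x)}L(x)$ passes to limits, and this gives (iii) when $\eta_1(0+)=0$. If $\eta_1\ge\epsilon>0$, the functions $(x\vee y)^{-\epsilon}$ belong to $\mathcal L$ and converge to $x^{-\epsilon}$ as $y\to0$.

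In particular, $\alpha$ can be estimated if $L$ is known to be non decreasing. It cannot be estimated if $L$ is only known to be non increasing.

**Example 6.** For any envelope, the class $\bigcup_{C>0}SV(C\eta^*)$ contains the functions $(x\vee y)^{-\epsilon}$, so (ii) fails. With $\eta^*(x)=x^\rho$, this shows that second order regular variation does not suffice, even when $\rho$ is known.

**Example 7.** Theorem 3 requires no smoothness. Let $\mathcal F$ consist of all densities (1) with $L\le L^*$ on a fixed neighbourhood of zero, where $L^*$ is a known slowly varying function. If $f_j\to f$ in the above sense and $\alpha(f_j)\to\alpha'$, then $\int_x^{2x}f\le\int_x^{2x}s^{-\alpha'}L^*(s)\,ds$ for small $x$. This forces $\alpha(f)\le\alpha'$. Hence $\tilde\alpha_n$ is strongly consistent on this class.

*Proof of Theorem 3.* Fix $\epsilon>0$. The maximal ergodic inequality, applied to the stationary sequence $\{W_{k,t}^2\}_t$, gives
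$$
\mathbb P\Big(\sup_{N\ge1}\frac1N\sum_{t=1}^NW_{k,t}^2>k^2V_k\Big)\le k^{-2}.
$$
By the Borel–Cantelli lemma and Lemma 4(a), there is almost surely a finite $K_1$ such that
$$
B_n(K)\le\alpha+\epsilon\qquad\text{for all }n\text{ and all }K_1\le K\le k_n. \tag{10}
$$
By the ergodic theorem, the true density belongs to the set defining $A_n(K_1)$ for all large $n$. Then $A_n(K)\le\alpha$ for all $K\le K_1$. Together with (10), this gives $\tilde\alpha_n\le\alpha+\epsilon$ for large $n$.

Assume now lower semicontinuity. There is a $K_0$ such that $\alpha(g)\ge\alpha-\epsilon$ for every $g\in\mathcal F$ with $\max_{l\le K_0}|\gamma_g(l)-\gamma(l)|<2/K_0$. By the ergodic theorem, $A_n(K_0)\ge\alpha-\epsilon$ for large $n$. Also, $\hat V_k\to V_k$ for each fixed $k$, so that
$$
\liminf_nB_n(K_0)\ge\sup_{k\ge K_0}k^{-1}\log_2V_k\ge\alpha.
$$
Hence $\liminf_n\tilde\alpha_n\ge\alpha-\epsilon$. ∎

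*Proof of Theorem 4.* Clearly (i) implies (ii), and (iv) implies (i) by Theorem 3.

*(ii) implies (iii).* Suppose that $L_j\to\ell$ locally uniformly, where $\ell(x)=x^{-\epsilon}L(x)$ and $L_j,L\in\mathcal L$. A hereditary class is stable under powers with exponent in $(0,1]$, so we may assume that $\epsilon<1$. Since $L$ is normalised, $\ell$ is decreasing on some interval $(0,y_0]$. Take $y_j\downarrow0$ in this interval. After extracting a subsequence, $|\log(L_j/\ell)|\le4^{-j}$ on $[y_j,\pi]$. Put
$$
f_j(x)=e^{-2\cdot4^{-j}}L_j(|x|\vee y_j).
$$
By heredity, $f_j\in\mathcal F$, with $\alpha(f_j)=0$. These functions are continuous, and
$$
e^{-3\cdot4^{-j}}\ell(|x|\vee y_j)\le f_j(x)\le e^{-4^{-j}}\ell(|x|\vee y_j).
$$
Thus they increase strictly to $f(x)=\ell(|x|)$, which belongs to $\mathcal F$ and has memory parameter $\epsilon$. If $\hat\alpha_n$ satisfied (ii), Theorem 1 with $q=0$ and $\Phi_n=\mathbf 1_{\{\hat\alpha_n>\epsilon/2\}}$ would give a contradiction.

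*(iii) implies (iv).* Suppose that (iv) fails. Then there are $f_j=x^{-\alpha_j}L_j$ and $f=x^{-\alpha}L$ in $\mathcal F$ such that $\gamma_{f_j}\to\gamma_f$ pointwise and $\alpha_j\to\alpha-\epsilon$, with $\epsilon>0$. The spectral measures converge weakly, so $\int_If_j\to\int_If$ for every interval $I$. We show that $\ell=x^{-\epsilon}L$ is a locally uniform limit of members of $\mathcal L$.

Fix $y\in(0,\pi)$ and $\theta>0$. Cut $[y,\pi]$ into consecutive closed intervals $I_1,\dots,I_m$, on each of which $\log f$ and $\log\ell$ oscillate by at most $\theta$. Being continuous, $f_j$ equals its average over $I_i$ at some point $z_i\in I_i$. For $j$ large enough we therefore have
$$
|\log L_j(z_i)-\log\ell(z_i)|\le3\theta,\qquad 1\le i\le m.
$$
Fix such a $j$, and let $\eta_j$ be the function associated with $L_j$.

On $[z_i,z_{i+1}]$, keep only the part of $\eta_j$ which has the sign of $\int_{z_i}^{z_{i+1}}\eta_j(s)s^{-1}ds$, and multiply it by the constant in $[0,1]$ which restores the value of this integral. Outside $[z_1,z_m]$, replace $\eta_j$ by zero. The resulting function has the form $g\eta_j$ with $0\le g\le1$. Hence $\mathcal L$ contains a function $\tilde L$ which agrees with $L_j$ at the points $z_i$, is monotone between consecutive ones, and is constant on either side of $[z_1,z_m]$. It satisfies $|\log(\tilde L/\ell)|\le5\theta$ on $[y,\pi]$. As $y$ and $\theta$ are arbitrary, (iii) fails. ∎

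**Remark 2.** A polynomial rate in the ergodic theorem can replace all knowledge of $L$. Let $K_n=\lceil\log\log n\rceil$. If (1) holds and (3) holds for some $\kappa,D>0$, then $\hat V_{K_n}/V_{K_n}\to1$ in probability by (8). With (10), this shows that $B_n(K_n)\to\alpha$ in probability. By Lemma 3, this covers every Gaussian process with a normalised $L$. The obstruction in Theorem 4 is therefore absent from the Gaussian model.

## 4 Bandwidth selection

Assume now that $L\in SV(\eta^*)$ for a known envelope. Let $\hat\alpha(k)$ be the projection on $[-1,1]$ of $\log_2(\hat V_{k+1}/\hat V_k)$, and set it to zero if either variance vanishes. The frequency $2^{-k}$ plays the role of the bandwidth. Put
$$
b_k=c^*\eta^*(2^{-k}),\qquad \Delta_k=\max_{1\le j\le k+1}|\hat V_j/V_j-1|,
$$
where $c^*$ is the constant of Lemma 4(b), which depends only on $\eta^*$ and $\phi$. Treating the cases $\Delta_k\le1/2$ and $\Delta_k>1/2$ separately, we get
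$$
|\hat\alpha(k)-\alpha|\le|\log_2(V_{k+1}/V_k)-\alpha|+4\Delta_k\le b_k+4\Delta_k. \tag{11}
$$

The adaptive method of Giraitis, Robinson and Samarov (2000) uses a known noise level to cope with an unknown bias. Here a bound on the bias is known and the noise level is not. We therefore use the rule of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997), with the two roles exchanged. Let $\hat k$ be the largest $k\le k_n$ such that the intervals
$$
J_j=[\hat\alpha(j)-2b_j,\ \hat\alpha(j)+2b_j],\qquad 1\le j\le k,
$$
have a common point.

**Theorem 5.** *Let $\eta^*$ be an envelope. There is a constant $C$, depending only on $\eta^*$ and $\phi$, such that for every process satisfying (1) with $L\in SV(\eta^*)$, every $n\ge16$ and every sample,*
$$
|\hat\alpha(\hat k)-\alpha|\le C\min_{1\le k\le k_n}\{\eta^*(2^{-k})+\Delta_k\}. \tag{12}
$$

**Corollary 1.** *Let $\eta^*$ be an envelope.*

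*(a) For every ergodic process with $L\in SV(\eta^*)$, $\hat\alpha(\hat k)\to\alpha$ almost surely.*

*(b) Uniformly over Gaussian processes with $L\in SV(\eta^*)$, $\mathbb E|\hat\alpha(\hat k)-\alpha|=O(\eta^*(s_n))$, with $s_n$ as in (2).*

*(c) Assume (4) and $D\ge D_0$, and suppose that $\rho>0$ or that $\eta^*$ is logarithmic. Then*
$$
\sup_{\mathcal P}\mathbb E|\hat\alpha(\hat k)-\alpha|\asymp\mathcal R_n\asymp\eta^*(t_n).
$$
*In the logarithmic case, moreover, $\mathcal R_n\sim\eta^*(t_n)$.*

The rule does not use $a$, $a'$, $\kappa$ or $D$, and it pays no logarithmic factor for not knowing them.

*Proof of Theorem 5.* Let $j$ be the first index with $\alpha\notin J_j$, and put $j=k_n+1$ if there is none. If $j\ge2$, then $\hat k\ge j-1$, and $J_{\hat k}$ meets $J_{j-1}$, which contains $\alpha$. Hence $|\hat\alpha(\hat k)-\alpha|\le6b_{j-1}$.

Fix $k\le k_n$. If $j>k$, this bound is at most $6b_k$. If $j\le k$, then (11) gives $b_j<4\Delta_j\le4\Delta_k$. In that case the error is at most $Cb_j$. For $j\ge2$ this holds because $b_{j-1}/b_j$ is bounded, and for $j=1$ because the error never exceeds $2$. ∎

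*Proof of Corollary 1.* Part (a) follows from (12), since $\Delta_k\to0$ almost surely for each fixed $k$.

For (b), let $g_k$ be the spectral density of $\{W_{k,t}\}_t$. Lemma 4(b) gives $g_k\le C2^kV_k$. In the Gaussian case,
$$
\operatorname{var}(\hat V_k)\le\frac Cn\int g_k^2\le\frac{C2^k}{n}V_k^2.
$$
Summing over the scales gives $\mathbb E\Delta_k\le C(2^k/n)^{1/2}$. Apply (12) with $2^{-k}\asymp s_n$, which is allowed because $ns_n\to\infty$.

For (c), note that uniformly on $\mathcal P$ we have $\gamma(0)\le CL(\pi)$ and, by Lemma 4(b),
$$
V_k\ge C^{-1}2^{ka}L(\pi)\exp\Big\{-\int_{2^{-k}}^\pi\frac{\eta^*(s)}s\,ds\Big\}.
$$
If $\rho>0$, the integral is bounded, and (8) yields $\mathbb E\Delta_k\le Cn^{-\kappa}2^{k(1-a)}$. Taking $2^{-k}\asymp t_n$ in (12) gives a risk $O(\eta^*(t_n))$. This choice is allowed because $nt_n\to\infty$.

If $\eta^*$ is logarithmic, the integral is $o(k)$. Fix $\theta\in(0,1)$ and take $2^{-k}\asymp t_n^{1-\theta}$. Then
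$$
\mathbb E\Delta_k\le n^{-\theta\kappa+o(1)}=o(\eta^*(t_n)),\qquad \eta^*(2^{-k})\sim(1-\theta)^{-\nu}\eta^*(t_n),
$$
and (12) again gives a risk $O(\eta^*(t_n))$. By the first inequality in (11) and the last assertion of Lemma 4(b), the estimator $\hat\alpha(k)$ with this deterministic $k$ has risk at most $\{(1-\theta)^{-\nu}+o(1)\}\eta^*(t_n)$. Letting $\theta\to0$ gives $\limsup_n\mathcal R_n/\eta^*(t_n)\le1$. Theorem 2 supplies the lower bounds. ∎

Soulier (2009) asked for a choice of bandwidth which stays valid without second order regular variation. If validity means consistency for all ergodic processes, $\hat k$ is such a choice once an envelope is given. Example 6 shows that no rule can dispense with the envelope, or even with its multiplicative constant.

Some cases are not settled here. For classes that are not hereditary, Theorems 1 and 3 give a necessary condition and a sufficient condition, which we have not shown to coincide. We have not determined the minimax rate outside the range (4), nor for slowly varying envelopes that are not logarithmic.

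## 5 Technical results

**Lemma 1.** *Let $h$ be even, continuous and positive on $[-\pi,\pi]$, and let $p\in(0,1)$ and $n\ge1$. There is a $\beta$-mixing process $Y$ with spectral density $h$ such that*
$$
|Y_t|\le6(\|h\|_1/p)^{1/2},\qquad \sup_{k\ge1}\beta(k)\le2p,\qquad \mathbb P(Y_1=\dots=Y_n=0)\ge1-2p.
$$

*Proof.* Let $P_\lambda(x)=(2\pi)^{-1}\sum_l\lambda^{|l|}e^{ilx}$ be the Poisson kernel, and put $p_j=2^{-j}p$ and $h_0=h$. Given an even, continuous and positive $h_{j-1}$, let $g_j=\frac34h_{j-1}$. As $\lambda\to1$, $g_j*P_\lambda\to g_j$ uniformly. We can thus choose $\lambda_j\in(0,1)$ such that
$$
n(1-\lambda_j)\le p_j,\qquad h_j:=h_{j-1}-g_j*P_{\lambda_j}>0.
$$
Then $\|h_j\|_1=4^{-j}\|h\|_1$, so $h=\sum_{j\ge1}g_j*P_{\lambda_j}$ in $L^1$.

We realise each term by a sinusoid which is usually switched off. The state space consists of a point $o$ and of the pairs $(x,\zeta)$ of points on the circle. Let $\mu_j$ be the law which gives mass $1-p_j$ to $o$ and under which, off $o$, $x$ has density $g_j/\|g_j\|_1$ and $\zeta$ is uniform and independent of $x$. The map which fixes $o$ and sends $(x,\zeta)$ to $(x,\zeta+x)$ preserves $\mu_j$. Consider the stationary Markov chain which applies this map with probability $\lambda_j$, and is otherwise redrawn from $\mu_j$. Put $Z_{j,t}=0$ in the state $o$, and
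$$
Z_{j,t}=(2\|g_j\|_1/p_j)^{1/2}\cos\zeta_t
$$
in the other states.

This process is centred. Its autocovariance at lag $l$ is $\lambda_j^{|l|}\int\cos(lx)g_j(x)\,dx$, so its spectral density is $g_j*P_{\lambda_j}$. It vanishes on $\{1,\dots,n\}$ with probability at least $1-p_j-n(1-\lambda_j)\ge1-2p_j$.

For a stationary Markov chain with kernel $\Pi$ and marginal law $\mu$, one has $\beta(k)=\int d_{TV}(\Pi^k(z,\cdot),\mu)\,\mu(dz)$ (Davydov, 1973). For our chain this equals
$$
\lambda_j^k\{(1-p_j)p_j+p_j\}\le2p_j\lambda_j^k.
$$
Finally, $|Z_{j,t}|\le(6\cdot2^{-j}\|h\|_1/p)^{1/2}$. Take the chains independent and set $Y=\sum_jZ_j$. Summing the three bounds over $j$ proves the lemma. ∎

In the next two lemmas, $\Sigma_n(f)$ is the $n\times n$ covariance matrix associated with $f$, and $Q_n(f)$ is the corresponding centred Gaussian law.

**Lemma 2.** *Let $\delta\in(0,1)$, and let $f$ be even and positive, with $f(1)=1$ and $f(x)/f(z)\le\max(x/z,z/x)^\delta$ on $(0,\pi]$. The following bounds hold with $C$ depending only on $\delta$.*

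*(a) $\|\Sigma_n(f)^{-1}\|\le Cn$.*

*(b) If $v\ge0$ is even and vanishes outside $[-1,1]$, and $vf$ is integrable, then*
$$
d_{TV}^2\big(Q_n(f+vf),Q_n(f)\big)\le Cn\int_0^1v^2(x)\{1+(nx)^{-\delta}\}\,dx.
$$

*Proof.* Let $P(x)=\sum_{t=1}^nu_te^{itx}$. By the Cauchy–Schwarz inequality, $|u_t|^2\le C\int|P|^2f\cdot\int f^{-1}$. Summing over $t$ gives (a).

For (b), choose a basis $P_1,\dots,P_n$ of these polynomials which is orthonormal in $L^2(f)$ and orthogonal in $L^2(vf)$. Put $m_j=\int v|P_j|^2f\ge0$. The Kullback–Leibler divergence of $Q_n(f+vf)$ from $Q_n(f)$ is
$$
\frac12\sum_j\{m_j-\log(1+m_j)\}\le\frac14\sum_jm_j^2\le\frac14\int v^2f\sum_j|P_j|^2.
$$
The sum $\sum_j|P_j(x)|^2$ is the supremum of $|P(x)|^2$ under the constraint $\int|P|^2f\le1$. Write $P$ as its convolution with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. For $0<x\le1$ this gives
$$
f(x)\sum_j|P_j(x)|^2\le C\int_{-\pi}^\pi\frac{n^2}{(1+n|x-z|)^2}\,\frac{f(x)}{f(z)}\,dz\le Cn\{1+(nx)^{-\delta}\}.
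$$
The last step uses $\int_{\mathbb R}(1+|s-u|)^{-2}|u|^{\pm\delta}du\le C(1+|s|)^{\pm\delta}$. Pinsker's inequality completes the proof. ∎

**Lemma 3.** *Let $0<\kappa\le1/2$ and $0<b<1-\kappa$. Let $Z$ be a centred Gaussian sequence, not necessarily stationary, such that the covariance matrix of $(Z_1,\dots,Z_m)$ is at most $\Sigma_m(c|x|^{-b})$ for every $m$. Then, with $C$ depending only on $b$, $c$ and $\kappa$,*
$$
\operatorname{var}\Big(\frac1N\sum_{t=1}^NZ_tZ_{t+l}\Big)\le CN^{-2\kappa}\qquad\text{for all }N\ge1,\ l\ge0.
$$

*Proof.* A quadratic form with symmetric matrix $A$ in a centred Gaussian vector with covariance $\Sigma$ has variance $2\operatorname{tr}(A\Sigma A\Sigma)$. This is non decreasing in $\Sigma$. We may therefore replace $Z$ by a multiple of a Gaussian ARFIMA$(0,b/2,0)$ process, whose autocovariances satisfy $|r(k)|\le C(1+|k|)^{b-1}$. The variance is then at most
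$$
\frac1N\sum_{|k|<N}\{r^2(k)+|r(k+l)r(k-l)|\}\le\frac CN\sum_{k=1}^{2N}k^{2b-2}\le CN^{-2\kappa}\sum_{k\ge1}k^{2(b+\kappa)-3}.
$$
The last series converges. ∎

**Lemma 4.** *(a) For every spectral density of the form (1), $k^{-1}\log_2V_k\to\alpha$.*

*(b) Let $\eta^*$ be an envelope, and let $g_k$ be the spectral density of $\{W_{k,t}\}_t$. Uniformly in $k\ge1$, $\alpha\in(-1,1)$ and $L\in SV(\eta^*)$,*
$$
V_k\asymp f(2^{-k}),\qquad g_k\le C2^kV_k,\qquad |\log_2(V_{k+1}/V_k)-\alpha|\le c^*\eta^*(2^{-k}).
$$
*If $\rho=0$, then $c^*$ can be replaced by $1+o(1)$ as $k\to\infty$.*

*Proof.* Let $T=2^k$, and let $M$ be an arbitrarily large exponent. Put $w(u)=|\hat\omega(u)|^2=|1-e^{-iu}|^2|\hat\phi(u)|^2$. This function is even, positive almost everywhere, and at most $C\min(u^2,|u|^{-M})$. By the Poisson summation formula, for $|x|\le\pi$,
$$
g_k(x)=T|1-e^{-iTx}|^2\Big|\sum_{j\in\mathbb Z}\hat\phi(T(x+2\pi j))\Big|^2f(x)=\{Tw(Tx)+O(x^2T^{-M})\}f(x). \tag{13}
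$$

(a) The frequencies outside a fixed neighbourhood of zero contribute $O(T^{1-M})$ to $V_k=\int g_k$. Inside a small enough neighbourhood, Potter's bounds and dominated convergence apply. Hence $V_k/f(1/T)\to\int_{\mathbb R}w(u)|u|^{-\alpha}du\in(0,\infty)$, and (a) follows.

(b) Extend $L$ and $\eta^*$ beyond $\pi$ by their values at $\pi$. Since $\eta^*$ is bounded and tends to zero,
$$
L(x)/L(z)\le C\max(x/z,z/x)^{1/2}\qquad(x,z>0), \tag{14}
$$
uniformly on $SV(\eta^*)$. For each fixed $k$ we have $V_k\asymp L(\pi)$ and $g_k\le CL(\pi)$, so it suffices to treat large $k$. Put
$$
U_k=2T^\alpha\int_0^\infty w(u)u^{-\alpha}L(u/T)\,du.
$$
By (14), $U_k\asymp f(1/T)\ge C^{-1}T^{-3/2}L(\pi)$. As $M$ is arbitrary, (13) and (14) give $V_k=U_k\{1+O(T^{-M})\}$ and $g_k\le CTf(1/T)$. This proves the first two bounds.

For the third, write
$$
\frac{U_{k+1}}{2^\alpha U_k}=\int_0^\infty\frac{L(u/(2T))}{L(u/T)}\,\pi_k(u)\,du,
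$$
where $\pi_k$ is the probability density proportional to $w(u)u^{-\alpha}L(u/T)$. By (14), $\pi_k(u)\le C\min(1,u^{-M})$. The quotient under the integral lies between $2^{-\eta^*(u/T)}$ and $2^{\eta^*(u/T)}$. Thus
$$
\Big|\frac{U_{k+1}}{2^\alpha U_k}-1\Big|\le\int_0^\infty\{2^{\eta^*(u/T)}-1\}\,\pi_k(u)\,du.
$$
Potter's bounds give $\eta^*(u/T)\le C(1+u)^{\rho+1}\eta^*(1/T)$, so the right-hand side is $O(\eta^*(1/T))$.

If $\rho=0$, then $\{2^{\eta^*(u/T)}-1\}/\eta^*(1/T)\to\log2$ for each $u$. By dominated convergence and the uniform bound on $\pi_k$, the right-hand side is $\{\log2+o(1)\}\eta^*(1/T)$, uniformly in $\alpha$ and $L$. In both cases $T^{-M}=o(\eta^*(1/T))$ for $M>\rho$, and taking logarithms finishes the proof. ∎

## References

Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. *IEEE Trans. Inform. Theory* 44, 2–15.

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* 26, 794–804.

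Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.

Dalla, V., Giraitis, L. and Hidalgo, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. *J. Time Ser. Anal.* 27, 211–251.

Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* 18, 312–328.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22, 106–117.

Deo, R., Hsieh, M.-C., Hurvich, C. M. and Soulier, P. (2006). Long memory in nonlinear processes. In *Dependence in Probability and Statistics*, Springer. arXiv:0706.1836.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

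Faÿ, G., Roueff, F. and Soulier, P. (2007). Estimation of the memory parameter of the infinite-source Poisson process. *Bernoulli* 13, 473–491.

Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18, 49–60.

Giraitis, L., Robinson, P. M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. *J. Multivariate Anal.* 72, 183–207.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 135–170.

Hurvich, C. M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. *Econometrica* 73, 1283–1328.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Nobel, A. B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli* 12, 251–269.

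Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. *Ann. Probab.* 18, 905–930.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70, 1035–1065.

Robinson, P. M. (1994). Semiparametric analysis of long-memory time series. *Ann. Statist.* 22, 515–539.

Robinson, P. M. (1995a). Log-periodogram regression of time series with long range dependence. *Ann. Statist.* 23, 1048–1072.

Robinson, P. M. (1995b). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* 23, 1630–1661.

Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
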